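# Gaussian Instruments and Universal Compressed Sensing with Black-Box Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study compressed sensing from non-Gaussian measurements when the signal model is available only through a denoiser trained on Gaussian noise. Such a denoiser is accurate on average over Gaussian inputs and may behave arbitrarily elsewhere. We prove that a block of sub-Gaussian measurements can be converted into a Gaussian observation of the signal, up to an error whose norm does not grow with the dimension. For every bounded prior with log-covering number $h$ and every $L^2$-accurate diffusion model, this gives polynomial-time recovery from $(2+\varepsilon)h+\mathrm{polylog}$ measurements with i.i.d. sub-Gaussian entries, including random signs. No measurement ensemble improves the constant $2$. General isotropic sub-Gaussian rows cost a constant factor, and fast Johnson–Lindenstrauss transforms cost a logarithmic factor. Embedding properties alone are insufficient: sign matrices with limited independence can preserve all distances in the prior and still require almost $d$ rows in dimension $d$.

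## 1 Introduction

A denoising-based decoder recovers a signal from linear measurements by alternating between a back-projection of the residual and a call to a denoiser (Metzler et al., 2016). The denoiser is now typically a diffusion model. Training controls its mean squared error under white Gaussian noise, so the decoder must supply inputs that resemble those seen in training.

For a Gaussian matrix, rotation invariance makes the first back-projection Gaussian in all but one direction. Sensing devices use binary masks or fast transforms, and the argument fails for them. Let $A$ be an $m\times d$ matrix of random signs and let $x$ be the first basis vector. The other coordinates of $A^\top Ax/\sqrt m$ are independent with fourth cumulant $-2/m$. When $d\gg m^2$, a simple test detects this even after Gaussian noise of unit variance is added. A denoiser can therefore be exact on almost all training inputs and useless on the back-projection.

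Existing guarantees restrict either the decoder's efficiency or the signal model. Posterior sampling needs only $O(h)$ measurements for any prior (Jalal et al., 2021; Adcock and Huang, 2025), but it is intractable in general given a diffusion model (Gupta et al., 2024). Efficient methods cover locally log-concave priors with a warm start (Xun et al., 2025) and Bernoulli–Gaussian priors (Lee et al., 2026). Universality over matrix ensembles is known for convex programs (Oymak and Tropp, 2018) and for message passing with separable or suitably structured nonlinearities (Bayati et al., 2015; Lovig et al., 2025). This leaves open whether an arbitrary Gaussian denoiser can be used with non-Gaussian measurements, and at what price.

We answer this question in three steps.

1. **Dimension-free decoupling.** We attach to each row a correlated Gaussian vector, which we call an instrument, and back-project with the instruments. A displacement of constant size makes each instrument independent of its measurement (Theorem 2). Every isotropic sub-Gaussian law has a suitable instrument (Proposition 4).

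2. **Universal recovery.** With i.i.d. entries, $(1+\varepsilon)$ times the integrated denoising loss is a sufficient number of measurements, up to noise and polylogarithmic terms. This holds for every entry law that is sub-Gaussian and every measurable denoiser (Theorem 9). For accurate diffusion models the count is $(2+\varepsilon)h$ (Corollary 10). We also treat rows with dependent coordinates and fast transforms.

3. **Limits of universality.** No ensemble allows $(2-\varepsilon)h$ measurements with subexponentially many denoiser calls. Moreover, any ensemble that succeeds with $O(h)$ rows must use $\Omega(d)$ random bits (Theorem 11).

The guarantees hold for each fixed signal, with high probability over the matrix. The running time is polynomial for fixed $\varepsilon$ and a fixed entry law. For rows with dependent coordinates it also requires a sampler for the instrument. Appendix E compares the results with the closest earlier work.

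## 2 Setting and Simulation Cost

We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector in $\mathbb R^d$. The signal satisfies $|x|\le R$, and the decoder observes the rows $a_i$ of $A$ together with
$$
y_i=\langle a_i,x\rangle+\eta\,\xi_i,\qquad i=1,\dots,m .
$$
Here $\eta\ge0$ and the $\xi_i$ are independent standard normal variables, independent of $A$.

A denoiser is any Borel map $(t,y)\mapsto D_t(y)\in\mathbb R^d$, where $t$ is the inverse noise variance. Its loss up to precision $T\ge R^{-2}$ is
$$
L_T(x)=\int_0^T\mathbb E\,\big|D_t(x+t^{-1/2}Z)-x\big|^2\,dt .
$$
This is twice the diffusion term of the variational training objective (Kingma et al., 2021).

Fix $\varepsilon,\delta\in(0,1/2)$ and set
$$
\theta=\frac{\varepsilon}{100},\qquad K=1+\Big\lfloor\frac{\log (R^2T)}{\log(1+\theta)}\Big\rfloor,\qquad \lambda=\log\frac{5K}{\delta},\qquad \ell=\log\frac{2dmR^2T}{\delta}.
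$$

**Ensembles.** We consider three classes of matrices.

- **(E1)** The entries are i.i.d. and sub-Gaussian, with mean zero and variance one.
- **(E2)** The rows are i.i.d., with $\mathbb E\,aa^\top=I_d$ and $\mathbb E\,e^{\langle w,a\rangle}\le e^{b^2|w|^2/2}$ for all $w$.
- **(E3)** The matrix stacks $6K$ independent $n\times d$ transforms of Ailon and Chazelle (2009), where $m=6Kn\le d$ and $d$ is a power of two. Each block is $p^{-1/2}S\mathsf F\Sigma$. Here $\Sigma$ is diagonal with random signs, and $\mathsf F$ is the orthogonal Walsh–Hadamard matrix. The entries $S_{ij}=\chi_{ij}g_{ij}$ are independent products of a Bernoulli$(p)$ variable and a standard normal variable, with $p=C_0\ell^2/n$ for a large constant $C_0$. The decoder knows the factors.

A matrix of type (E3) is applied in expected time $O(d\ell^3)$. Constants $C$ may depend on $\varepsilon$, on $b$, and on the entry law in (E1), and on nothing else. In particular $\lambda\le C\ell$. Running times count real arithmetic operations and scalar random draws.

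Let $V(z)=|x-z|^2+\eta^2$ be the variance of the residual $y_i-\langle a_i,z\rangle$.

**Definition 1 (Simulation cost).** An ensemble has cost $(\kappa,n_0)$ if there is a procedure with the following property. Its inputs are $z\in\mathbb R^d$ and positive numbers $\Delta$ and $v\ge V(z)$, with $\kappa\Delta v+n_0\le m$. It reads at most $\kappa\Delta v+n_0$ unused rows, in whole blocks for (E3). It returns a vector $W$ that can be coupled with $Z$ so that
$$
\mathbb P\Big(\big|\sqrt\Delta\,(W-x)-Z\big|\le C\sqrt\lambda\Big)\ge1-e^{-\lambda}. \tag{1}
$$

The vector $Z$ has norm close to $\sqrt d$, whereas the error allowed in (1) is independent of $d$.

## 3 Dimension-Free Decoupling

A noisy scalar measurement carries a bounded amount of information about its row. The next theorem turns this fact into a coupling. It is proved in Appendix A.

**Theorem 2 (Decoupling).** Let $G$ be standard Gaussian in $\mathbb R^d$. Let $U=U_0+s\zeta$, where $U_0$ is any real random variable, $s>0$, and $\zeta$ is standard normal and independent of $(G,U_0)$. Assume $\mathbb EU^2\le1$. On an extended probability space there is a standard Gaussian vector $G'$, independent of $U$, with
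$$
\mathbb E\exp\big(|G-G'|^2/8\big)\le2s^{-1/2}.
$$

To see how the theorem is used, take independent copies of $(U,G,G')$ and a Lipschitz function $\varphi$, applied coordinatewise and centered under the normal law. Then
$$
\sum_{i\le n}U_i\varphi(G_i)=\sum_{i\le n}U_i\varphi(G_i')+\sum_{i\le n}U_i\big(\varphi(G_i)-\varphi(G_i')\big). \tag{2}
$$
Given the $U_i$, the first sum on the right has i.i.d. coordinates with a known law. The second is a sum of independent vectors of constant size. It therefore lies within $O(\sqrt n)$ of its mean $n\,\mathbb E[U\varphi(G)]$, in every dimension.

## 4 Gaussian Instruments

We now choose $G$ and $\varphi$ so that the mean in (2) is an exact multiple of the residual $x-z$. Appendix B contains the proofs for this section.

**Definition 3 (Instrument).** An instrument of strength $\rho>0$ for a row $a$ consists of a coupling of $a$ with a standard Gaussian vector $G$, and a Lipschitz function $\varphi$ with mean zero and variance one under $N(0,1)$, such that
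$$
\mathbb E\,[\varphi(G)\,a^\top]=\rho I_d .
$$

The decoder draws $G_i$ from its conditional law given $a_i$. For random signs it may take $G_{ij}=a_{ij}|g_{ij}|$ with fresh normal variables $g_{ij}$, and $\varphi=\mathrm{id}$. This already gives $\rho^2=2/\pi$.

**Proposition 4 (Existence).** In (E1) there is an instrument with $\rho\ge1-\theta$ and $\varphi$ bounded, where $\varphi$ depends only on $\theta$ and the entry law. In (E2) there is an instrument with $\rho=1/(3b)$ and $\varphi=\mathrm{id}$.

**Completing the noise.** If $\varphi=\mathrm{id}$, the first sum on the right of (2) is conditionally Gaussian. Otherwise each coordinate has a small bias in its law, and these biases accumulate over $d$ coordinates. We cancel them with an independent perturbation of small scale.

**Lemma 5 (Completion).** Let $X_1,\dots,X_n$ be i.i.d. with mean zero, variance one and $|X_i|\le M$. Let $q\ge2$ be an integer, and let $w\in\mathbb R^n$ satisfy $|w|^2\le2$ and $\|w\|_\infty\le\theta^{3/2}/(4000Mq^3)$. From $w$ and the first $q$ moments of $X_1$, one can sample in expected polynomial time an independent variable $\Xi$ such that
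$$
\mathrm{TV}\Big(\mathrm{Law}\Big(\sum_iw_iX_i+\Xi\Big),\,N(0,|w|^2+\theta)\Big)\le C\,2^{-q/2}.
$$

**Proposition 6 (Sub-Gaussian rows).** With the instruments of Proposition 4, ensembles (E1) and (E2) have cost
$$
\kappa=(1+\theta)(1+2\theta)\rho^{-2},\qquad n_0=C\ell^7 .
$$

**Fast transforms.** Sparse rows have weak instruments, so (E3) needs another argument. We keep each row with probability proportional to an exponential of its residual. This shifts the mean of every nonzero entry by an exact multiple of the corresponding coordinate of the transformed signal.

**Proposition 7 (Fast transforms).** Ensemble (E3) has cost $(C\ell,n)$, with error zero in place of $C\sqrt\lambda$ in (1).

## 5 Global Recovery Bound

It remains to tolerate the error in (1) without any continuity of the denoiser. We add fresh noise, call the denoiser repeatedly, and keep the answer that best fits unused measurements. The following lemma bounds the number of calls. The proofs are in Appendix C.

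**Lemma 8 (Success after a shift).** Let $\alpha\in(0,1)$, and let $f:\mathbb R^d\to[0,1]$ be Borel with $\mathbb Ef(Z)\ge\alpha$. Put $F(g)=\mathbb Ef(\sqrt{1-\alpha}\,g+\sqrt\alpha\,Z)$. With probability at least $1-e^{-\lambda}$ over $Z$, simultaneously for all $u\in\mathbb R^d$,
$$
\log\frac1{F(Z+u)}\le\frac1{2\alpha}\Big(2\sqrt{2\log(2/\alpha)}+\sqrt{2\lambda}+|u|\Big)^2 .
$$

**The decoder.** Let $t_0=0$, $t_k=R^{-2}(1+\theta)^{k-1}$ and $\Delta_k=t_k-t_{k-1}$. To *validate* a list of points, compute their mean squared residuals $\widehat V$ on $n_0$ unused rows, and return the minimizer $z$ together with $\widehat V(z)/(1-\theta)$. Obtain $(z_0,v_0)$ by validating the list $\{0\}$. For $k=1,\dots,K$:

1. Run the procedure of Definition 1 with $z=z_{k-1}$, $v=v_{k-1}+1/T$ and $\Delta=(1+\theta)\Delta_k$. Call its output $W_k$, and set $Y_k=t_k^{-1}\sum_{j\le k}\Delta_jW_j$.
2. Draw $N=\lceil e^{C\lambda}\rceil$ independent candidates. For each one, choose $t$ uniformly in $(t_{k-1},t_k)$, add Gaussian noise of variance $1/t-1/((1+\theta)t_k)$ to $Y_k$, and apply $D_t$.
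3. Validate the candidates to obtain $(z_k,v_k)$.

The output $\widehat x$ is the $z_k$ with the smallest $v_k$. The decoder stops early if it runs out of rows. It does not need to know $\eta$ or $L_T(x)$.

**Theorem 9 (Universal recovery).** Set $\kappa_\star=1$ for (E1), $\kappa_\star=9b^2$ for (E2), and $\kappa_\star=C\ell$ for (E3). For every denoiser and every $|x|\le R$, if
$$
m\ge(1+\varepsilon)\,\kappa_\star\big(L_T(x)+\eta^2T\big)+C\ell^8,
$$
then with probability at least $1-\delta$,
$$
|\widehat x-x|^2\le(1+\varepsilon)\frac{L_T(x)}T+\varepsilon\eta^2 .
$$
The decoder makes at most $(K/\delta)^C$ denoiser calls. Its other work is polynomial in $m$, $d$, $K$ and $1/\delta$ in expectation, apart from drawing the instruments in (E2).

**Diffusion priors.** Let $\mu$ be a law on the ball of radius $R$, let $X\sim\mu$, and let $D^\mu_t$ be its posterior-mean denoiser. Define
$$
\mathcal E_T=\int_0^T\mathbb E\,\big|(D_t-D_t^\mu)(X+t^{-1/2}Z)\big|^2\,dt .
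$$
By Tweedie's formula, this is the squared $L^2$ score error integrated over noise variances above $1/T$. Following Jalal et al. (2021), $\mathrm{Cov}_{\sigma,\delta}(\mu)$ is the least number of balls of radius $\sigma$ that cover mass $1-\delta$.

**Corollary 10.** Let $\sigma>0$, $h\ge\log(\mathrm{Cov}_{\sigma,\delta}(\mu)/\delta)$ and $T=\varepsilon h/(\sigma^2+\eta^2)$. Assume $T\ge R^{-2}$ and $\mathcal E_T\le\varepsilon^2\delta h$. If
$$
m\ge(2+17\varepsilon)\,\kappa_\star h+C\ell^8,
$$
then $|\widehat x-X|^2\le11(\sigma^2+\eta^2)/\varepsilon$ with probability at least $1-4\delta$.

When $T<R^{-2}$, the zero estimator already meets this bound. The score error is allowed to grow linearly with $h$.

## 6 Limits of Universality

We now allow any randomized decoder that knows the ensemble, observes $(A,y)$, and accesses the prior only by calling the denoiser.

**Theorem 11 (Lower bounds).** For every $\varepsilon\in(0,1/2)$ there is $c>0$ with the following property. Let $1/c\le h\le cd$ and $\eta=0$. Let $A$ be a random $m\times d$ matrix, independent of the signal, such that either

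- **(a)** $m\le(2-\varepsilon)h$, or
- **(b)** $A$ takes at most $e^H$ values, and $(m+h)(H+h)\le chd$.

For every decoder making at most $e^{ch}$ calls, there are a prior $\mu$, uniform on $\lceil e^h\rceil$ unit vectors, and a denoiser with $\mathcal E_T\le e^{-ch}$ for all $T\le e^{ch}$, such that
$$
\mathbb P\big(|\widehat x-X|\le1/2\big)\le e^{-ch}.
$$

The proof is in Appendix D. Part (a) and Corollary 10 show that, when $\ell^8\ll h\ll d$, every ensemble of type (E1) has worst-case threshold $2h$, and no other ensemble has a smaller one.

Part (b) separates this problem from classical compressed sensing. A sign matrix with $O(h)$ rows and $O(h)$-wise independent entries preserves, with high probability, all distances among $e^h$ given points up to a constant factor (Clarkson and Woodruff, 2009). Such matrices can be generated with $H=O(h\log d)$. With these generators, a denoiser-based decoder needs $m+h=\Omega(d/\log d)$.

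## 7 Discussion and Limitations

A denoiser trained on Gaussian noise can be used with binary measurements at the optimal worst-case rate. The argument uses the randomness of the matrix to produce the noise that the denoiser expects, and Theorem 11(b) shows that some such use of randomness is necessary.

Each row is used once. We therefore pay the integral of the risk over $t$, whereas Gaussian state evolution suggests the supremum of $t$ times the risk. We do not prove universality of that smaller threshold. The exponent in the running time and the term $\ell^8$ are not optimized, and the instrument for a general law in (E2) comes from an existence argument.

## References

- Adcock, B., Huang, N. (2025). How many measurements are enough? Bayesian recovery in inverse problems with general distributions. *NeurIPS*.
- Ailon, N., Chazelle, B. (2009). The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*
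- Bayati, M., Lelarge, M., Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*
- Bayati, M., Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Berthier, R., Montanari, A., Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference*.
- Blumensath, T. (2011). Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*.
- Brennan, M., Bresler, G., Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Clarkson, K., Woodruff, D. (2009). Numerical linear algebra in the streaming model. *STOC*.
- Cohen, J., Rosenfeld, E., Kolter, Z. (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
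- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*.
- Gupta, S., Jalal, A., Parulekar, A., Price, E., Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. *ICML*.
- Hamilton, R. (1993). A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*
- Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*.
- Jalal, A., Karmalkar, S., Dimakis, A., Price, E. (2021). Instance-optimal compressed sensing via posterior sampling. *ICML*.
- Kingma, D., Salimans, T., Poole, B., Ho, J. (2021). Variational diffusion models. *NeurIPS*.
- Lee, I., Xu, X., Chi, Y. (2026). Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.
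- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*
- Lovig, M., Wang, T., Fan, Z. (2025). On universality of non-separable approximate message passing algorithms. Preprint.
- Metzler, C., Maleki, A., Baraniuk, R. (2016). From denoising to compressed sensing. *IEEE Trans. Inf. Theory*.
- Oymak, S., Tropp, J. (2018). Universality laws for randomized dimension reduction, with applications. *Inf. Inference*.
- Pinelis, I., Sakhanenko, A. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*
- Ranasinghe, K. R. R., Takahashi, T., de Abreu, G. T. F. (2026). On the state evolution of approximate message passing with discontinuous denoisers. arXiv:2610.08256.
- van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.
- Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*.
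- Xun, Z., Gupta, S., Price, E. (2025). Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS*.
- Xun, Z., Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## Appendix A. Dimension-Free Decoupling

**Proof of Theorem 2.** Given $G=g$, the variable $U$ has a density $p(u\mid g)$ with values in $(0,(s\sqrt{2\pi})^{-1}]$. Let $p(u)$ be its marginal density, and put $f_u(g)=p(u\mid g)/p(u)$.

Adjoin an independent Brownian bridge to obtain a Brownian motion $B$ with $B_1=G$. Given $U=u$, the law $\mathbb Q_u$ of $B$ has density $f_u(B_1)$ with respect to Wiener measure. Let $P_t$ be the heat semigroup. Under Wiener measure, $P_{1-t}f_u(B_t)$ is a bounded, continuous, strictly positive martingale on $[0,1]$ that starts at one. Set
$$
v_t=\nabla\log P_{1-t}f_u(B_t),\qquad J=\int_0^1|v_t|^2dt,\qquad B'_t=B_t-\int_0^tv_r\,dr .
$$
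By Itô's formula and Girsanov's theorem, $J<\infty$ almost surely, $B'$ is a Brownian motion under $\mathbb Q_u$, and
$$
\log f_u(B_1)=\int_0^1\langle v_t,dB'_t\rangle+\frac J2 .
$$
Put $G'=B'_1$. Its conditional law is standard Gaussian for every $u$, so it is independent of $U$. By Cauchy–Schwarz, $|G-G'|^2\le J$.

The exponential supermartingale inequality gives
$$
1\ge\mathbb E_{\mathbb Q_u}\exp\Big(-\frac12\int_0^1\langle v_t,dB'_t\rangle-\frac J8\Big)=\mathbb E_{\mathbb Q_u}\big[e^{J/8}f_u(B_1)^{-1/2}\big].
$$
Hence $\mathbb E_{\mathbb Q_u}e^{J/8}\le(s\sqrt{2\pi}\,p(u))^{-1/2}$. Moreover,
$$
\int\sqrt{p}\le\Big(\int(1+u^2)p(u)\,du\Big)^{1/2}\Big(\int\frac{du}{1+u^2}\Big)^{1/2}\le\sqrt{2\pi}.
$$
Integrating over $u$ gives $\mathbb Ee^{J/8}\le(2\pi)^{1/4}s^{-1/2}\le2s^{-1/2}$. ∎

**Relation to prior work: entropy and transport.** The drift $v_t$ is due to Föllmer (1985). Lehec (2013) uses it to prove Talagrand's transport inequality, which bounds $\mathbb E|G-G'|^2$ by twice the mutual information. Theorem 2 is an exponential-moment form of that argument. Our contribution is its use, row by row, in (2).

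## Appendix B. Gaussian Instruments

### B.1 Proof of Proposition 4

**Independent entries.** Let $Q$ be the quantile function of the entry law composed with the normal distribution function. Couple the entries by $a_j=Q(G_j)$. Given $a_j$, the variable $G_j$ is obtained by a randomized quantile transform.

Bounded, continuous, piecewise linear functions are dense in $L^2(N(0,1))$, and $Q$ has mean zero and norm one in that space. After centering and normalizing an approximation of $Q$, we obtain $\varphi$ with $\rho=\mathbb E[\varphi(G_1)Q(G_1)]\ge1-\theta$. The off-diagonal entries of $\mathbb E[\varphi(G)a^\top]$ vanish by independence.

**General rows.** We first fix an orthonormal basis $v_1,\dots,v_d$ and write $a^{(j)}=\langle a,v_j\rangle$. We construct i.i.d. standard normal variables $\gamma_j$ such that
$$
\sum_{j\le k}\mathbb E[\gamma_ja^{(j)}]\ge\frac k{3b}\qquad\text{for all }k\le d. \tag{3}
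$$

Let $t=1/(4b^2)$. Observe the scalar process $dY_s=a^{(j)}ds+dB_s$ for $s\in((j-1)t,jt]$, where $B$ is independent of $a$. Let $\widehat a_s$ be the conditional mean of $a$ given the observations up to time $s$. The innovation process, whose differential is $dY_s-\langle\widehat a_s,v_j\rangle ds$, is a Brownian motion. Let $\sqrt t\,\gamma_j$ be its increment over the $j$th interval. Since $\widehat a$ is a martingale, for $j\le k$,
$$
\mathbb E[\gamma_ja^{(j)}]=t^{-1/2}\int_{(j-1)t}^{jt}\big(1-\mathbb E\langle\widehat a_s,v_j\rangle^2\big)ds\ge\sqrt t\,\big(1-\mathbb E\langle\widehat a_{kt},v_j\rangle^2\big).
$$

Comparison with Wiener measure bounds the mutual information between $a$ and $Y_{[0,kt]}$ by $kt/2$. For any law $\nu$, the Donsker–Varadhan inequality and the sub-Gaussian assumption give
$$
|\mathbb E_\nu a|^2\le2b^2\,\mathrm{KL}(\nu\,\|\,\mathrm{Law}(a)).
$$
Applying this to the posterior yields $\mathbb E|\widehat a_{kt}|^2\le b^2kt=k/4$. The left side of (3) is thus at least $\frac34k\sqrt t=3k/(8b)$, which proves (3).

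Now let $\mathcal C$ be the set of matrices $\mathbb E[Ga^\top]$ over all couplings. It is convex. It is compact, because the couplings form a weakly compact set with fixed square-integrable marginals.

Take any matrix with singular value decomposition $M=\sum_js_ju_jv_j^\top$, where $s_1\ge\dots\ge s_d\ge0$. Use the construction above with this basis $(v_j)$, and set $G=\sum_j\gamma_ju_j$. Summation by parts in (3) gives
$$
\langle M,\mathbb E[Ga^\top]\rangle=\sum_js_j\,\mathbb E[\gamma_ja^{(j)}]\ge\frac1{3b}\sum_js_j\ge\Big\langle M,\frac{I_d}{3b}\Big\rangle .
$$
No hyperplane strictly separates $I_d/(3b)$ from $\mathcal C$, so $I_d/(3b)\in\mathcal C$. ∎

**Relation to prior work: sub-Gaussian comparison.** The observation process is a coordinatewise form of stochastic localization (Eldan, 2013). With an unspecified constant, the second assertion also follows from the convex-order comparison of van Handel (2025).

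### B.2 Proof of Lemma 5

Put $\tau=10q/\sqrt\theta$ and define
$$
\mathcal M(z)=\prod_i\mathbb Ee^{zw_iX_i},\qquad \mathcal R(z)=e^{|w|^2z^2/2}/\mathcal M(z).
$$
For complex $z$ with $M|z|\le1/2$, Taylor's formula gives $|\log\mathbb Ee^{zX_1}-z^2/2|\le M|z|^3$. On the disc $|z|\le\tau$ we therefore have
$$
|\log\mathcal R(z)|\le2M\|w\|_\infty\tau^3\le1/2,
$$
so $|\mathcal R-1|\le1$ there. The Taylor coefficients of $\mathcal R$ satisfy $r_0=1$ and $|r_l|\le\tau^{-l}$. Let $\mathcal R_q$ be its Taylor polynomial of degree $q$.

**A signed correction.** With the probabilists' Hermite polynomials, set
$$
f(g)=\sum_{l=1}^qr_l\,\theta^{-l/2}\,\mathrm{He}_l(g).
$$
Let $\nu$ be the image under $g\mapsto\sqrt\theta g$ of the signed measure $(1+f)\,N(0,1)$. It has total mass one and Fourier transform $\mathcal R_q(it)e^{-\theta t^2/2}$.

Hypercontractivity gives $\|\mathrm{He}_l\|_{L^q}\le(q-1)^{l/2}\sqrt{l!}\le q^l$ for $l\le q$. Hence $\|f\|_{L^q}\le\sum_{l\ge1}10^{-l}=1/9$, and
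$$
\mathbb E\big[|f|\mathbf 1_{\{|f|>1\}}\big]\le9^{-q}.
$$
Define the law of $\Xi$ in the same way as $\nu$, after clipping $f$ to $[-1,1]$ and renormalizing. It differs from $\nu$ by at most $2\cdot9^{-q}$ in variation norm. Rejection sampling from a normal law produces it with constant acceptance probability.

**Comparison with the Gaussian.** Let $p$ be the signed density of $\mathrm{Law}(\sum_iw_iX_i)*\nu$, and let $p_0$ be the density of $N(0,|w|^2+\theta)$. The Fourier transform of $p-p_0$ is
$$
e^{-\theta t^2/2}\big(\mathcal M(it)\mathcal R_q(it)-e^{-|w|^2t^2/2}\big).
$$
For $|t|\le\tau/2$, the bracket equals $\mathcal M(it)(\mathcal R_q-\mathcal R)(it)$ and has modulus at most $2^{-q}$. For $u=2|t|/\tau\ge1$, its modulus is at most $1+2u^q$, while $\theta t^2/4\ge6q^2u^2$. In both ranges the transform is bounded by $2^{-q}e^{-\theta t^2/4}$. Fourier inversion gives $\|p-p_0\|_\infty\le C2^{-q}$.

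Both densities have integral one, and the negative part of $p$ has integral at most $9^{-q}$. Therefore
$$
\frac12\int|p-p_0|\le\int\min\{p_0,C2^{-q}\}+9^{-q}\le C2^{-q/2}\int\sqrt{p_0}+9^{-q}\le C2^{-q/2}.
$$
Replacing $\nu$ by the law of $\Xi$ adds at most $9^{-q}$. ∎

### B.3 Proof of Proposition 6

Read $n=\max\{\lceil\kappa\Delta v\rceil,n_0\}$ rows and draw their instruments $G_i$. With fresh standard normal variables $\zeta_i$, set
$$
U_i=\frac{y_i-\langle a_i,z\rangle+\sqrt{\theta v}\,\zeta_i}{\sqrt{(1+\theta)v}},\qquad w_i=\frac{U_i}{\sqrt n}.
$$
The $U_i$ are sub-Gaussian with a constant $C$, and $\mathbb EU_i^2\le1$. Apply Theorem 2 independently to each row, with $s^2=\theta/(1+\theta)$. The family $(G_i')$ is then independent of $w$.

**The signal term.** The vectors $X_i=U_i(\varphi(G_i)-\varphi(G'_i))$ are i.i.d. By Definition 3 and the independence of $G_i'$ and $U_i$,
$$
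\mathbb EX_i=\frac{\rho\,(x-z)}{\sqrt{(1+\theta)v}} .
$$
The norm $|X_i|$ is at most $\mathrm{Lip}(\varphi)\,|U_i|\,|G_i-G_i'|$, a product of two sub-Gaussian variables. Thus $\mathbb Ee^{|X_i|/C}\le2$.

We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986). If i.i.d. vectors satisfy $\mathbb Ee^{|X_i|/B}\le2$, then for $1\le u\le n$ their centered sum has norm at most a universal multiple of $B\sqrt{nu}$, with probability at least $1-2e^{-u}$. By (2), outside an event of probability $e^{-\lambda}/4$,
$$
\sum_iw_i\varphi(G_i)=\frac{\sqrt n\,\rho\,(x-z)}{\sqrt{(1+\theta)v}}+\sum_iw_i\varphi(G_i')+u,\qquad|u|\le C\sqrt\lambda. \tag{4}
$$
This constant does not change when $n_0$ is increased.

**The noise term.** Outside an event of probability $e^{-\lambda}/2$, we have $|w|^2\le1+\theta$ and $\|w\|_\infty\le C\sqrt{\ell/n}$. If these bounds fail, return $z$. Otherwise draw a vector $\Xi$ with i.i.d. coordinates, depending only on $w$, as follows.

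- If $\varphi=\mathrm{id}$, use the law $N(0,1+2\theta-|w|^2)$.
- If $\varphi$ is bounded, use Lemma 5 with $q=\lceil C\ell\rceil$, and add independent $N(0,1+\theta-|w|^2)$ noise. The lemma applies because $n\ge C\ell^7$.

Given $w$, the law of $\sum_iw_i\varphi(G'_i)+\Xi$ is within $Cd\,2^{-q/2}\le e^{-\lambda}/4$ of $N(0,(1+2\theta)I_d)$ in total variation. Take a maximal coupling with $\sqrt{1+2\theta}\,Z$, and take an independent $Z$ when the bounds on $w$ fail. Define
$$
W'=z+\frac{\sqrt{(1+\theta)v}}{\rho\sqrt n}\Big(\sum_iw_i\varphi(G_i)+\Xi\Big).
$$
By (4), with probability at least $1-e^{-\lambda}$ we have $W'=x+\sqrt{\kappa v/n}\,(Z+u')$ with $|u'|\le C\sqrt\lambda$. Since $\kappa v/n\le1/\Delta$, adding Gaussian noise of variance $1/\Delta-\kappa v/n$ gives (1). ∎

### B.4 Proof of Proposition 7

Let $\Lambda=C_1\ell$, and take $C_0$ large in terms of $C_1$, so that $pd\ge pn\ge C\Lambda^2$. Consider one block, and put $r=\mathsf F\Sigma(x-z)$.

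Hoeffding's inequality gives $\|r\|_\infty^2\le2\Lambda|r|^2/d$ outside an event of probability $2de^{-\Lambda}$. Chernoff bounds then show that, outside a further event of probability $C(n+d)e^{-\Lambda}$,
$$
\Big|\frac1p\sum_j\chi_{ij}r_j^2-|r|^2\Big|\le\frac\theta3|r|^2\ \text{ for all }i,\qquad\sum_i\chi_{ij}\ge\frac{pn}2\ \text{ for all }j. \tag{5}
$$
Condition on $\Sigma$ and $(\chi_{ij})$ satisfying (5). The residuals $u_i=y_i-\langle a_i,z\rangle$ are independent centered normal variables with variances $V_i\le2v$.

Set $\omega=(16\Lambda v)^{-1/2}$, and keep row $i$ with probability $\min\{1,e^{\omega u_i-1}\}$. Weighting the law of the row by $e^{\omega u_i-1}$ gives a measure of mass $e^{\omega^2V_i/2-1}\in[1/e,1]$. After normalization, the entries $g_{ij}$ with $\chi_{ij}=1$ are independent with laws $N(\omega r_j/\sqrt p,1)$.

Under this normalized law, $\omega u_i$ is normal with mean and variance $\omega^2V_i\le1/(8\Lambda)$. It exceeds one with probability at most $e^{-\Lambda}$. The truncation of the acceptance probability therefore costs at most $ne^{-\Lambda}$ in total variation. Up to this error, rows are kept independently with probability at least $1/e$, and given the kept set their entries have the shifted laws above.

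By (5) and Chernoff's bound, every column retains at least $pn/8$ nonzero entries, except with probability $de^{-\Lambda}$. Average the first $\lceil pn/8\rceil$ of them in each column and multiply by $\sqrt p/\omega$. Apply $(\mathsf F\Sigma)^\top$ and add $z$. The result is $x$ plus white Gaussian noise of known variance
$$
\frac p{\omega^2\lceil pn/8\rceil}\le\frac{128\Lambda v}n .
$$
Average $\lceil128\Lambda\Delta v/n\rceil$ blocks and add noise to reach variance $1/\Delta$. This reads at most $128\Lambda\Delta v+n$ rows. The total error probability is at most $Cm(n+d)e^{-\Lambda}$, which is below $e^{-\lambda}$ for large $C_1$. ∎

**Relation to prior work: rejection kernels.** Rejection sampling is used to convert samples into Gaussian observations in the average-case reductions of Brennan et al. (2018).

## Appendix C. The Global Recovery Bound

### C.1 Proof of Lemma 8

The claim is trivial if $f=1$ almost everywhere. Otherwise $F$ is smooth and $0<F<1$. Put $\psi=\sqrt{2\log(1/F)}$.

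Fix $g$, and let $\bar Z$ be the mean of $Z$ under the weight $f(\sqrt{1-\alpha}\,g+\sqrt\alpha Z)/F(g)$. Gaussian differentiation gives $\nabla\log F(g)=\sqrt{(1-\alpha)/\alpha}\,\bar Z$. The weight is at most $1/F(g)$, so Jensen's inequality gives
$$
\langle w,\bar Z\rangle\le|w|^2/2+\log(1/F(g))\qquad\text{for all }w.
$$
Taking $w=\bar Z$ yields $|\bar Z|\le\psi(g)$. Hence $\psi$ is $\alpha^{-1/2}$-Lipschitz.

Since $\mathbb EF(Z)\ge\alpha$, we have $\mathbb P(F(Z)\ge\alpha/2)\ge\alpha/2$. The lower tail of Gaussian concentration then gives
$$
\mathbb E\psi(Z)\le(1+\alpha^{-1/2})\sqrt{2\log(2/\alpha)}.
$$
The upper tail gives $\psi(Z)\le\mathbb E\psi(Z)+\sqrt{2\lambda/\alpha}$ with probability at least $1-e^{-\lambda}$. The Lipschitz bound extends this to $Z+u$. ∎

### C.2 Proof of Theorem 9

Let $\bar r_k$ be the average of $\mathbb E|D_t(x+t^{-1/2}Z)-x|^2$ over $t\in(t_{k-1},t_k)$. The grid satisfies
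$$
\sum_k\Delta_k\bar r_k\le L_T(x),\qquad\Delta_{k+1}\le(1+\theta)\Delta_k,\qquad \frac T{1+\theta}\le t_K\le T .
$$

**Simulation.** Each round uses rows independent of the past. The vectors $Z_k$ supplied by (1) are thus standard Gaussian conditionally on the past, hence i.i.d. After any failure, we define the remaining $Z_k$ as fresh Gaussian vectors. If the first $k$ simulations succeed, then
$$
Y_k=x+\frac{\bar Z_k+u_k}{\sqrt{(1+\theta)t_k}},\qquad\bar Z_k=\sum_{j\le k}\sqrt{\frac{\Delta_j}{t_k}}\,Z_j .
$$
Here $\bar Z_k$ is standard Gaussian and
$$
|u_k|\le C\sqrt\lambda\sum_{j\le k}(1+\theta)^{-(k-j)/2}\le C\sqrt\lambda .
$$

**Candidates.** Call a point good in round $k$ if its squared distance to $x$ is at most $(1+\theta)\bar r_k$. For $t$ uniform in $(t_{k-1},t_k)$, let
$$
f_k(g)=\mathbb P\Big(D_t\big(x+t_k^{-1/2}g+(1/t-1/t_k)^{1/2}Z\big)\text{ is good}\Big).
$$
Markov's inequality gives $\mathbb Ef_k(Z)\ge\alpha:=\theta/(1+\theta)$. Given $Y_k$, each candidate is good with probability $F_k(\bar Z_k+u_k)$, where $F_k$ is defined from $f_k$ as in Lemma 8. Outside an event of probability $e^{-\lambda}$, that lemma bounds this quantity below by $e^{-C\lambda}$. With a larger constant in $N$, some candidate is then good except with probability $e^{-\lambda}$.

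**Validation.** For each fixed $z$ we need $|\widehat V(z)-V(z)|\le\theta V(z)$, except with probability $e^{-\lambda}/N$. In (E1) and (E2) this is the scalar Bernstein inequality, once $n_0\ge C\lambda$. In (E3) it follows from (5) and Bernstein's inequality for the conditionally normal residuals, once $C_1$ is large. The constant in $N$ depends on neither $n_0$ nor $C_1$, so these choices are consistent. A union bound covers all candidates of a round.

**Counting rows.** The failure events have total probability at most $(4K+1)e^{-\lambda}\le\delta$. Put $\Gamma=(1+\theta)/(1-\theta)$. As long as none has occurred,
$$
V(z_0)\le v_0\le\Gamma(R^2+\eta^2),\qquad V(z_k)\le v_k\le\Gamma\big((1+\theta)\bar r_k+\eta^2\big).
$$
The next simulation therefore receives a valid variance bound. The total number of rows requested is at most
$$
\kappa(1+\theta)\sum_{k=1}^K\Delta_k\Big(v_{k-1}+\frac1T\Big)+(2K+1)n_0\le\kappa(1+\theta)^3\,\Gamma\big(L_T(x)+\eta^2T+2\big)+3Kn_0 .
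$$
In (E1) and (E2), Propositions 4 and 6 give $\kappa(1+\theta)^3\Gamma\le(1+\varepsilon)\kappa_\star$ and $3Kn_0\le C\ell^8$. In (E3), $3Kn_0=m/2$, and the resulting factor two is absorbed in $\kappa_\star$. By induction over the rounds, the decoder does not run out of rows.

Finally, $\min_k\bar r_k\le L_T(x)/t_K$. Hence
$$
|\widehat x-x|^2+\eta^2\le\min_kv_k\le\Gamma\Big((1+\theta)^2\frac{L_T(x)}T+\eta^2\Big),
$$
which gives the stated error. The number of calls is $KN\le(K/\delta)^C$. ∎

**Relation to prior work: fresh rows and smoothing.** Resampling the matrix at each iteration is the usual heuristic for state evolution (Bayati and Montanari, 2011). The Lipschitz bound in Lemma 8 is the Euclidean case of Hamilton's (1993) gradient estimate. Adding Gaussian noise to tolerate bounded shifts is the principle of randomized smoothing (Cohen et al., 2019).

### C.3 Proof of Corollary 10

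For a law $P$ with bounded support, write $P_T=P*N(0,I_d/T)$. We use the mismatched-estimation identity (Verdú, 2010). For laws $P,Q$ with bounded support and $X\sim P$,
$$
\int_0^T\mathbb E\big|(D_t^P-D_t^Q)(X+t^{-1/2}Z)\big|^2dt=2\,\mathrm{KL}(P_T\,\|\,Q_T). \tag{6}
$$
In any dimension it follows from Girsanov's theorem for the process $tX+B_t$, whose likelihood ratio depends only on its endpoint.

Take $P=\delta_x$ and $Q=\mu$. Bound $\mu$ below by its restriction to $B(x,2\sigma)$ and use convexity of relative entropy. The loss of $D^\mu$ at $x$ is then at most
$$
2\log\frac1{\mu(B(x,2\sigma))}+4\sigma^2T .
$$
In an optimal cover, the balls of mass below $e^{-h}$ have total mass at most $\delta$. Hence $\mu(B(X,2\sigma))\ge e^{-h}$ with probability at least $1-2\delta$. By Markov's inequality, the integrated squared difference between $D$ and $D^\mu$, conditionally on $X$, is at most $\varepsilon^2h$ with probability at least $1-\delta$. On both events,
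$$
L_T(X)+\eta^2T\le(1+\varepsilon)(2h+4\sigma^2T)+(1+\varepsilon^{-1})\varepsilon^2h+\eta^2T\le(1+\varepsilon)(2+5\varepsilon)h .
$$
Since $(1+\varepsilon)^2(2+5\varepsilon)\le2+17\varepsilon$, Theorem 9 applies conditionally on $X$. The squared error is at most $(2+17\varepsilon)h/T+\varepsilon\eta^2\le11(\sigma^2+\eta^2)/\varepsilon$. ∎

## Appendix D. Limits of Universality

**Proof of Theorem 11.** Below, $c'>0$ denotes constants depending only on $\varepsilon$, and $c$ is chosen last, much smaller than $c'$ and $\theta^2$. In both cases $m\le2cd$.

**Construction.** Draw $N=\lceil e^h\rceil$ independent uniform unit vectors $u_1,\dots,u_N$, and let $\mu$ be uniform on them. Let $\pi$ be the uniform law on the sphere, $P_A$ the projection onto the row space of $A$, and $t_*=(2-\varepsilon/2)h$.

Call a unit vector $u$ *admissible* for a query $(t,y)$ if $g=\sqrt t\,(y-u)$ satisfies
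$$
|g|\le(1+\theta)\sqrt d,\qquad\langle g,u\rangle\ge-\theta\sqrt h .
$$
In case (b), require also that, for every possible value of $A$,
$$
\langle g,P_Au\rangle\le2\sqrt{H+h}\,|P_Au|. \tag{7}
$$
For $t<t_*$, set $D_t=D_t^\pi$. For $t\ge t_*$, let $D_t(y)$ be the mean of the posterior of $\mu$ restricted to admissible points, or zero if there are none.

**Accuracy above $t_*$.** For $y=X+t^{-1/2}Z$ and $u=X$, the vector $g$ equals $Z$. Gaussian tail bounds show that $X$ is inadmissible with probability at most $e^{-c'h}$. The distance $|D_t-D_t^\mu|$ is at most twice the posterior mass of inadmissible points, and the expectation of that mass is the probability just bounded. The mean squared error is thus at most $4e^{-c'h}$ for each $t\ge t_*$.

**Accuracy below $t_*$.** By (6), the integrated error equals $2\,\mathrm{KL}(\mu_{t_*}\|\pi_{t_*})$. Let $Y=u_1+t_*^{-1/2}Z$, and let $J$ be the density of $N(u_1,I_d/t_*)$ relative to $\pi_{t_*}$, evaluated at $Y$. Jensen's inequality over $u_2,\dots,u_N$ gives
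$$
\mathbb E\,\mathrm{KL}(\mu_{t_*}\|\pi_{t_*})\le\mathbb E\log(1+J/N)\le\theta^{-1}N^{-\theta}\,\mathbb EJ^\theta .
$$
Write $J=\exp(t_*/2+\sqrt{t_*}\langle Z,u_1\rangle)/Q(Y)$, where $Q$ is the density of $\pi_{t_*}$ relative to $N(0,I_d/t_*)$. Since $Y\sim\pi_{t_*}$, we have $\mathbb EQ(Y)^{-2\theta}\le1$. Cauchy–Schwarz gives $\mathbb EJ^\theta\le e^{\theta t_*/2+\theta^2t_*}$. The expected divergence is therefore at most $\theta^{-1}e^{-\theta h(\varepsilon/4-2\theta)}$. Altogether,
$$
\mathbb E\,\mathcal E_T\le(1+T)\,e^{-c'h}. \tag{8}
$$

**Removing the signal from the oracle.** By symmetry, take $X=u_1$. Run the decoder with the denoiser built from $u_2,\dots,u_N$ only. Its queries and output are then conditionally independent of $X$ given $(A,P_AX)$. Under this conditioning, $X_\perp=X-P_AX$ is uniform on a sphere of radius at most one in a subspace of dimension at least $d/2$.

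By concentration on the sphere and a union bound, the following hold with probability at least $1-(e^{ch}+2)e^{-\theta^2h/4}$:
$$
|P_AX|\le\sqrt{m/d}+\theta\sqrt{h/d},\qquad\langle w,X_\perp\rangle\le\theta\sqrt{h/d}\,|w|, \tag{9}
$$
for $w=\widehat x$ and for $w=\sqrt t\,y$ at every query $(t,y)$.

Assume (9), and suppose that $X$ is admissible for a query with $t\ge t_*$. Then $t\ge h$, and $w=\sqrt tX+g$ satisfies
$$
|w|\le\sqrt t+(1+\theta)\sqrt d,\qquad\langle w,X\rangle\ge(1-\theta)\sqrt t. \tag{10}
$$

In case (a), (9) gives
$$
\langle w,X\rangle\le|w|\sqrt{h/d}\,\big(\sqrt{2-\varepsilon}+2\theta\big)\le2\theta\sqrt t+(1+\theta)\big(\sqrt{2-\varepsilon}+2\theta\big)\sqrt h .
$$
This contradicts (10), because $(1-3\theta)\sqrt{2-\varepsilon/2}>(1+\theta)(\sqrt{2-\varepsilon}+2\theta)$ for $\theta=\varepsilon/100$.

In case (b), (9) gives $|P_AX|^2\le2(m+h)/d$. Using (7) and $(m+h)(H+h)\le chd$,
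$$
\langle w,X\rangle=\langle w,X_\perp\rangle+\sqrt t\,|P_AX|^2+\langle g,P_AX\rangle\le\big(3\theta+2c+2\sqrt{2c}\big)\sqrt t ,
$$
which again contradicts (10).

On the event (9), the two denoisers therefore give the same answer to every query, and the two runs coincide. On this event we also have $\langle\widehat x,X\rangle\le|\widehat x|/2$, which implies $|\widehat x-X|^2\ge3/4$.

Combine this with (8) at $T=e^{ch}$. For small $c$, the sum of $\mathcal E_T$ and the success probability has expectation at most $e^{-ch}$ over $u_1,\dots,u_N$. Some choice of these vectors satisfies both bounds. ∎

**Relation to prior work: oracle constructions.** Random codebooks with oracles that hide the relevant codeword appear in the sampling lower bounds of Xun and Price (2026). The estimate below $t_*$ is the standard resolvability bound (Hayashi, 2006). Gupta et al. (2024) prove cryptographic hardness for one fixed matrix. Part (b) gives an unconditional oracle bound for every ensemble with a short seed.

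## Appendix E. Comparison with Prior Recovery Guarantees

| | Matrix | Signal model | Decoder |
|---|---|---|---|
| Jalal et al. (2021); Adcock and Huang (2025) | Gaussian; more general random ensembles | Any prior | Exact posterior sampling |
| Blumensath (2011) | Bi-Lipschitz on the model | Union of subspaces | Projection at every input |
| Berthier et al. (2020) | Gaussian | Uniformly Lipschitz denoisers | Message passing, asymptotic |
| Ranasinghe et al. (2026) | Gaussian | Piecewise smooth scalar denoisers | Message passing, asymptotic |
| Lovig et al. (2025) | Independent entries | Structured classes of nonlinearities | Message passing, asymptotic |
| Xun et al. (2025) | Arbitrary | Local log-concavity and a warm start | Polynomial time, $L^4$ scores |
| Lee et al. (2026) | Random ensembles | Bernoulli–Gaussian prior | Polynomial time, learned scores |
| This paper | (E1), (E2), (E3) | Any bounded prior, any Borel denoiser | Polynomially many calls, $L^2$ loss only |

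The message-passing results reuse measurements and describe the iterates exactly in the limit. Xun et al. and Lee et al. also sample from the posterior. Our result concerns recovery only, and it requires neither Gaussian measurements nor any regularity of the prior or the denoiser.
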